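# HOW FAR TO OVERSTEP: THE PERPENDICULAR DIRECTION IN A CONVEX CLEFT OF ARBITRARY STEEPNESS

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Consider the problem

$$\text{minimize } J(u),\qquad u\in E^n,\quad n\ge 2,$$

where $J$ is a convex function with bounded level sets.

The method of Nguyen Van Manh and Bui Minh Tri [1] steps past the minimum on each line, onto the opposite wall of a cleft, and then turns into a "perpendicular direction". The estimates of [1] show no gain from this. They deteriorate in proportion to the Lipschitz constant $L$ of the gradient, as for steepest descent. We ask: *how does the number of steps really depend on the steepness of the cleft, and does it matter how far one oversteps?*

By a cleft we mean a convex function whose second largest Hessian eigenvalue is at most $\ell$ everywhere. The largest eigenvalue is unrestricted, its eigenvector may turn from point to point, and nonsmooth functions are admitted. We study a variant of the method which restarts at every second step, obtains a fixed fraction of the available decrease, and halves any overstep that fails an Armijo test.

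Let $\Gamma$ be the ratio of the slope of the walls to the slope towards the solution (see § 3). The number of steps needed to halve the error is at most the steepest descent bound *with $\ell$ in place of $L$*, multiplied by a factor of the following order.

| Cleft | Oversteps | Factor |
|---|---|---|
| any | any | $\log\Gamma/\log\log\Gamma$ |
| any | deep (climbing a fixed fraction of the opposite wall) | $\log\log\Gamma$ |
| straight | any | $1$ |

The bounds do not depend on $n$. The first two factors are attained by admissible runs on piecewise smooth functions in the plane. Thus overstepping deeply reduces the worst-case cost of steepness almost exponentially.

For quadratic functions it is classical that restarted conjugate gradients are insensitive to the largest eigenvalues [2]. On general smooth strongly convex functions, the standard nonlinear versions can be as slow as steepest descent [3]. The closest nonquadratic results need further structure. Kelner et al. [4] obtain polylogarithmic dependence on $L$ for sums of functions acting on fixed orthogonal subspaces. Doikov, Stich and Jaggi [5] remove the top eigenvalues by using Hessian eigenvectors and a bound on the third derivative. Zhang and Sra [6] prove linear convergence of a bundle method for functions with finitely many smooth pieces. None of these covers the class considered here.

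We use several known ideas. Directly after a restart, the formula of [1] coincides with that of Hestenes and Stiefel [7]. Least-norm combinations of gradients, and approximate subgradients obtained from unsuccessful line searches, come from conjugate subgradient and bundle methods [8, 9]. Lemma 1 rests on the maximum principle for subaffine functions [10].

## 1. DESCRIPTION OF THE ALGORITHM

Let $J'(u)$ be the gradient of $J$, or a chosen subgradient where $J$ is not differentiable. Put $g^k=J'(u^k)$ and $J^*=\min J$. As long as $g^k\neq0$, set

$$u^{k+1}=u^k+\alpha_kS^k. \tag{1}$$

For even $k$ take $S^k=-g^k$. For odd $k$ take the perpendicular direction of [1],

$$S^k=-g^k+\beta_kS^{k-1},\qquad \beta_k=\frac{\langle y,g^k\rangle}{\langle y,S^{k-1}\rangle},\qquad y=S^{k-1}+g^k, \tag{2}$$

and replace it by $-g^k$ if it vanishes. Write

$$\psi_k(\alpha)=J(u^k+\alpha S^k),\qquad p_k=-\langle g^k,S^k\rangle,\qquad H_k=\psi_k(0)-\min_{\alpha\ge0}\psi_k(\alpha).$$

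Fix $\theta\in(0,1/4]$. When $H_k>0$, an *overstep* is a number $\bar\alpha>0$ such that

$$\langle J'(u^k+\bar\alpha S^k),S^k\rangle\ge0,\qquad \psi_k(0)-\psi_k(\bar\alpha)\ge\theta H_k. \tag{3}$$

It is *deep* if also

$$\psi_k(0)-\psi_k(\bar\alpha)\le(1-\theta)H_k. \tag{4}$$

Choose any overstep and put

$$\alpha_k=\begin{cases}\bar\alpha&\text{if }\psi_k(0)-\psi_k(\bar\alpha)\ge\theta\bar\alpha p_k/8\quad(\text{a \emph{full} step}),\\ \bar\alpha/2&\text{otherwise}\quad(\text{a \emph{halved} step}).\end{cases} \tag{5}$$

A *run* is any finite or infinite sequence obtained in this way. It is deep if all the chosen oversteps are deep.

Let $k$ be even. Lemma 2 below gives $\langle g^{k+1},g^k\rangle\le\|g^k\|^2/2$, so the denominator of $\beta_{k+1}$ is positive. Moreover $1+\beta_{k+1}=\|y\|^2/\langle y,S^k\rangle>0$, and

$$S^{k+1}=-(1+\beta_{k+1})\,d^k,$$

where $d^k$ is the foot of the perpendicular from $0$ to the line through $g^k$ and $g^{k+1}$ (provided $d^k\ne0$). Hence $p_k>0$ at every step. If $J$ is differentiable at $u^k$, then $H_k>0$ and the deep oversteps fill an interval. At a kink a run may be unable to continue; our bounds then apply to the steps that were made.

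In [1] the method restarts every $n$ steps and whenever a norm test or an angle test requires it, and the decrease is compared with that of a fixed short step. Examples 1 and 2 in § 5 explain the halving and the absence of the angle test.

**Definition.** Let $\ell>0$. A convex function $J$ is an *$\ell$-cleft* if, for every $u$, every two-dimensional subspace contains a unit vector $v$ with

$$\liminf_{\tau\to0}\frac{J(u+\tau v)+J(u-\tau v)-2J(u)}{\tau^2}\le\ell. \tag{6}$$

For $J\in C^2$ this says that the second largest Hessian eigenvalue never exceeds $\ell$. The maximum of two convex functions with $\ell$-Lipschitz gradients is an $\ell$-cleft: take $v$ orthogonal to the difference of the gradients. So is

$$J(u)=\phi(u)+h(\langle m,u\rangle),\qquad\|m\|=1,$$

where $\phi$ is convex with $\ell$-Lipschitz gradient and $h$ is any finite convex function: take $v\perp m$. We call such a cleft *straight*.

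## 2. THE BASIC LEMMAS

Throughout, $J$ is an $\ell$-cleft with bounded level sets. The error of a vector $g$ as a subgradient at $u$ is

$$e_u(g)=\sup_z\,[J(u)+\langle g,z-u\rangle-J(z)]\ge0 .$$

It is convex in $g$ and obeys the transportation formula [9]

$$e_{u'}(g)=e_u(g)+J(u')-J(u)-\langle g,u'-u\rangle. \tag{7}$$

**LEMMA 1.** *If $e_u\le\varepsilon$ at the three points $x$, $x+A$, $x+B$, where $A,B\ne0$, then*

$$\sin\angle(A,B)\le\frac{4\sqrt{2\ell\varepsilon}}{\min(\|A\|,\|B\|)}.$$

**LEMMA 2.** *The decrease $\Delta_k=J(u^k)-J(u^{k+1})$ satisfies*

$$\theta H_k/2\le\Delta_k\le\min(H_k,\alpha_kp_k),\qquad\text{and}\qquad\langle g^{k+1},S^k\rangle\ge-p_k/2 .$$

*For a full step, $\alpha_kp_k\le8H_k/\theta$. For a halved step, $\alpha_kp_k\ge4H_k$ and $e_{u^k}\le2e_{u^{k+1}}+2H_k$.*

Fix $t>0$. On the set $\{J\le J^*+2t\}$, let $R$ bound the distance to the set of minimizers and let $G$ bound the norms of subgradients. The *phase* $t$ of a run consists of the indices $k$ with $t<J(u^k)-J^*\le2t$. Put

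$$a=\frac t{2R},\qquad\delta=\min\Big(t,\frac{a^2}\ell\Big).$$

Call $k$ a *window* if it is even and $k,\dots,k+5$ belong to the phase. For a window put

$$E_k=H_k+\dots+H_{k+4},\qquad\eta_k=\sqrt{E_k/\delta}.$$

The window is *slow* if $\eta_k\le\bar\eta$. The positive constants $c$, $C$, and those implied by $O(\cdot)$, depend only on $\theta$. The threshold $\bar\eta=\bar\eta(\theta)\le1/2$ is chosen last and sufficiently small.

Let $k$ be even and $d^k\ne0$. Then $\langle g^{k+1},d^k\rangle=\|d^k\|^2$, while $\langle g^{k+2},d^k\rangle\le\|d^k\|^2/2$ by Lemma 2. Define $q^k$ and $\rho_k$ by

$$q^k\in[g^{k+1},g^{k+2}],\qquad\langle q^k,d^k\rangle=\tfrac12\|d^k\|^2,\qquad\rho_k=\frac{\|q^k-g^{k+1}\|}{\|g^k-g^{k+1}\|}.$$

The next lemma says that only a much steeper wall can stop the perpendicular step early.

**LEMMA 3.** *If $k$ is a slow window, then for $i=k$ and $i=k+2$*

$$\|d^i\|\ge a/2,\qquad\rho_i\ge c/\eta_k,\qquad\|g^{i+2}\|\ge(c/\eta_k)\|g^i\|.$$

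**LEMMA 4.** *If $k$ is a slow window, then either $\rho_k\alpha_kp_k\le CE_k$, or step $k$ is full and $\rho_{k+2}\alpha_{k+2}p_{k+2}\le CE_k$.*

Only the last lemma uses (4).

**LEMMA 5.** *If $k$ is a slow window of a deep run, then $H_{k+1}\le H_{k+2}/\theta$ and $H_k\le C\eta_kE_k$.*

## 3. THE RATE OF CONVERGENCE AND ITS SHARPNESS

We measure steepness by $\Gamma=16+GR/t$.

**THEOREM 1.** *Let $J$ be an $\ell$-cleft with bounded level sets. In every run, the phase $t$ contains at most*

$$C\Big(1+\frac{\ell R^2}t\Big)\,Q$$

*indices, where $C$ depends only on $\theta$, and*

*(a) $Q=\log\Gamma/\log\log\Gamma$ in general;*

*(b) $Q=\log\log\Gamma$ if the run is deep;*

*(c) $Q=1$ if the cleft is straight.*

*In particular, every infinite run is a minimizing sequence.*

**COROLLARY.** *Let $J\in C^2$. Suppose that at every point all Hessian eigenvalues lie in $[\mu,L]$, $\mu>0$, and all but the largest are at most $\ell$. For $0<\varepsilon<J(u^0)-J^*$, a deep run reaches $J(u^k)-J^*\le\varepsilon$ within*

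$$C\,\frac\ell\mu\,\log\log\frac{16L}\mu\,\Big\lceil\log_2\frac{J(u^0)-J^*}\varepsilon\Big\rceil$$

*steps. For a straight $\ell$-cleft the double logarithm can be omitted, and the run need not be deep.*

Indeed, one can take $R^2=4t/\mu$ and $G^2=4Lt$ in every phase.

These bounds count line searches. In the Corollary, all oversteps lie in $[0,2p_k/(\mu\|S^k\|^2)]$, and $H_k\ge p_k^2/(2L\|S^k\|^2)$. So if $\mu$ and $L$ are known, two bisections find a deep overstep with $O(\log(2L/\mu))$ evaluations of $J$ and $J'$.

**THEOREM 2.** *Let $t=1/3$ and $R=2$. For every $N\ge1$, each of the following occurs for some piecewise smooth $2$-cleft on $E^2$ and some run with at least $2N$ indices in the phase $t$:*

*(a) $\Gamma\le(CN)^{N+1}$;*

*(b) $\log\log\Gamma\le CN$, and the run is deep.*

*In both cases $J$ is differentiable at all iterates. Hence the dependence on $\Gamma$ in Theorem 1(a) and (b) is of the best possible order.*

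## 4. PROOFS OF THE LEMMAS AND THEOREMS

### 4.1 Proof of Lemma 1

We may assume that $A$ and $B$ span a plane $V$. Let $x_0$ and $w$ be the centre and radius of the circle inscribed in the triangle. Since $e_u\le\varepsilon$ on this circle,

$$J(u+v)\ge J(u)+\langle x_0,v\rangle+w\|v\|-\varepsilon\qquad(v\in V).$$

Let $\ell'>\ell$. By (6), the function $J(u+v)-J(u)-\langle x_0,v\rangle-\ell'\|v\|^2/2$ has no local minimum on $V$. It vanishes at $0$, so it is nonpositive somewhere on the circle $\|v\|=w/\ell'$. This gives $w^2\le2\ell'\varepsilon$, and hence $w\le\sqrt{2\ell\varepsilon}$.

Twice the area of the triangle equals $w$ times its perimeter. Therefore $\|A\|\|B\|\sin\angle(A,B)\le2w(\|A\|+\|B\|)$. ∎

### 4.2 Proof of Lemma 2

The bounds on $\Delta_k$ follow from (3) and convexity. For a full step, the remaining claims follow from (3) and (5).

For a halved step, $\theta H_k<\theta\bar\alpha p_k/8$, so $\alpha_kp_k>4H_k$. By convexity, $\langle g^{k+1},S^k\rangle\ge-\Delta_k/\alpha_k\ge-p_k/4$. Finally, $u^{k+1}$ is the midpoint of $u^k$ and $u'=u^k+\bar\alpha S^k$, and (7) gives

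$$e_{u^k}+e_{u'}=2e_{u^{k+1}}+J(u^k)+J(u')-2J(u^{k+1})\le2e_{u^{k+1}}+2H_k.\qquad∎$$

### 4.3 Proof of Lemma 3

In §§ 4.3–4.5 we take $k=0$ and drop the index $0$ from $E,\eta,d,q,\rho$. We treat $i=0$. Only the bounds $H_0,H_1,H_2\le E$ will be used, so the argument applies equally to $i=2$.

Call $g$ *close at $u^j$* if $e_{u^j}(g)=O(E)$. Convex combinations of close vectors are close. For a close vector, $t\le R\|g\|+O(\eta^2t)$. Together with Lemma 1, this shows that

$$\|g\|\ge a,\qquad\sin\angle(A,B)\le\frac{C\eta a}{\min(\|A\|,\|B\|)} \tag{8}$$

whenever $g$, $g+A$, $g+B$ are close at the same iterate of the window.

Put $Y=\|g^0-g^1\|$ and $b=(g^0-g^1)/Y$, and let $\Lambda$ be the line through $g^0$ and $g^1$. Since $p_0=\|g^0\|^2$ and $\langle g^1,g^0\rangle\le p_0/2$,

$$Y\ge\|g^1\|\ge a,\qquad Y\ge\|g^0\|/2,\qquad Y\langle b,g^0\rangle\ge p_0/2. \tag{9}$$

Put $\hat u=u^1$ if step $0$ is full, and $\hat u=u^0$ if it is halved. By Lemma 2 and (7), $g^0$ is close at $\hat u$, and so is every vector close at $u^1$. We may therefore apply (8) to $g^0$ together with any vectors close at $u^1$.

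Let $z^j$ be a minimizer of $J$ on the $j$-th ray which does not lie beyond the overstep. There is a subgradient $f^j$ at $z^j$ orthogonal to $S^j$. By (7), $e_{u^j}(f^j)=H_j$ and $e_{u^{j+1}}(f^j)\le H_j$.

*The size of $d$.* Since $f^0\perp g^0$, the point nearest to $0$ on the line through $g^0$ and $f^0$ lies between them. Its norm is therefore at least $a$. By (8) and (9), this line meets $\Lambda$ at $g^0$ at an angle $O(\eta a/\|g^0\|)$. So the distances of the two lines from $0$ differ by $O(\eta a)$, and $\|d\|\ge a/2$. In particular,

$$u^1-u^2=\tau d,\qquad\tau>0,\qquad\alpha_1p_1=\tau\|d\|^2 .$$

*The size of $\rho$.* Let $g$ be any vector close at $u^2$ with $\langle g,d\rangle\le\|d\|^2/2$. Let $q(g)$ be the point of $[g^1,g]$ at which equality holds.

We claim that $q(g)$ is close at $u^1$. If step $1$ is halved, this follows from Lemma 2. If it is full, then $g^1$ is close at $u^2$, and hence so is $q(g)$. As $\langle q(g),u^1-u^2\rangle>0$, the claim follows from (7).

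The distance from $q(g)$ to $\Lambda$ is at least $\|d\|/2\ge a/4$. By (8) it is at most $C\eta a\max(1,\|q(g)-g^1\|/Y)$. Hence

$$\|q(g)-g^1\|\ge cY/\eta. \tag{10}$$

Taking $g=g^2$ gives $\rho\ge c/\eta$ and $\|g^2\|\ge(\rho-1)Y$. In view of (9), the lemma follows. ∎

We record some consequences for later use. Put $Z=\|g^2-g^1\|\ge\rho Y$ and $\nu=(g^2-g^1)/Z$. Then

$$q=g^1+\rho Y\nu,\qquad\nu=\pm b+O(\eta a/Y),\qquad g^2=Z\,(\nu+O(\eta)). \tag{11}$$

Write $f$ for $f^2$, which is orthogonal to $g^2$ and close at $u^2$. Suppose that $\langle f,d\rangle\le\|d\|^2/2$. By (10) and $\|g^1\|\le Y$, the angle between $q(f)-g^1$ and $q-g^1$ is then $\pi/2+O(\eta)$. This contradicts (8). Thus

$$\langle f,d\rangle>\|d\|^2/2. \tag{12}$$

Now (7) gives $0\le e_{u^1}(f)\le H_2+H_1-\alpha_1p_1/2$. So $f$ is close at $u^1$, and

$$\alpha_1p_1\le2(H_1+H_2). \tag{13}$$

### 4.4 Proof of Lemma 4

Let $\nu_+$ be whichever of $\pm\nu$ is near $b$. By (9), (11) and $a\le\|g^0\|$,

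$$Y\langle\nu_+,g^0\rangle\ge p_0/4,\qquad Y\langle\rho\nu_+-b,g^0\rangle\ge\rho p_0/4. \tag{14}$$

Since $g^0$ is a subgradient at $u^0$, every vector $x$ satisfies

$$\langle x-g^0,u^0-u^j\rangle\le e_{u^j}(x). \tag{15}$$

*Case 1: step $0$ is halved.* Then $J(u^1\pm\alpha_0g^0)\le J(u^0)$. Hence $\alpha_0|\langle x,g^0\rangle|\le H_0+e_{u^1}(x)$ for all $x$. Apply this to $q$ and to $g^1$. The first inequality in (14) then yields $\rho\alpha_0p_0=O(E)$.

*Case 2: $\nu=\nu_+$.* Then $q-g^0=Y(\rho\nu_+-b)$. By (14), and (15) with $x=q$ and $j=1$, we again get $\rho\alpha_0p_0=O(E)$.

If one of these cases occurs for the pair of steps $2,3$, then $\rho_2\alpha_2p_2=O(E)$ in the same way. Use primes for the quantities belonging to that pair. One case remains.

*Case 3: steps $0$ and $2$ are full, $\nu=-\nu_+$ and $\nu'=-\nu'_+$.* The vectors $q'$ and $g^2$ are close at $u^3$. So is $g^1$: it is close at $u^2$ by (13), and $|\langle g^1,u^2-u^3\rangle|\le\alpha_2p_2=O(E)$.

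By (11) for the second pair,

$$q'-g^2=-(\rho'+1)Y'\,(b'+O(\eta)).$$

This vector has length at least $cZ/\eta$. Apply (8) at the vertex $g^2$ of the triangle $g^1,g^2,q'$. It shows that the unit vector along $q'-g^2$ equals $\pm\nu+O(\eta a/Z)$. The plus sign would give $b'=-\nu+O(\eta)$, contradicting $\langle b',g^2\rangle>0$.

Let $x$ be the point of $[g^2,q']$ at distance $Z+\rho Y\le2Z$ from $g^2$. It is close at $u^3$, and

$$x=g^1-\rho Y\nu+O(\eta a)=2g^1-q+O(\eta a).$$

Apply (15) with $u^0-u^3=\alpha_0g^0+\tau d+\alpha_2g^2$. The three terms satisfy

$$\langle x-g^0,\alpha_0g^0\rangle\ge\rho\alpha_0p_0/5\qquad\text{by (14)},$$

$$\langle x-g^0,\tau d\rangle=\tau\big(\|d\|^2/2+O(\eta a\|d\|)\big)\ge0,$$

$$|\langle x-g^0,\alpha_2g^2\rangle|\le CZ\alpha_2\|g^2\|\le C\alpha_2p_2=O(E).$$

Hence $\rho\alpha_0p_0=O(E)$. ∎

### 4.5 Proof of Lemma 5

If step $1$ is halved, Lemma 2 and (13) give $H_2\ge H_1$. If it is full, then $z^1-u^2$ is a nonnegative multiple of $d$. By (7), (12) and (4),

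$$0\le e_{z^1}(f)\le H_2+J(z^1)-J(u^2)\le H_2-\theta H_1 .$$

This proves the first inequality.

Next we show that $H_0\le CH_2$ when step $0$ is full. Since $f$ is close at $u^1$, (8) and (9) give $\operatorname{dist}(f,\Lambda)\le C\eta(a+\|f\|)$. Since $f\perp g^2$, (11) gives $|\langle f,b\rangle|\le C\eta\|f\|$. Together these imply $\|f-d\|\le C\eta\|d\|$. As $\langle d,g^0\rangle\ge0$ and $\|d\|\le\|g^0\|$, we obtain

$$\langle f,g^0\rangle\ge-C\eta p_0 .$$

Now $z^0-u^2=\tau d+\tau'g^0$ with $0\le\tau'\le\alpha_0$. Also $J(u^2)-J(z^0)\ge\theta H_0-H_1$ by (4). Hence

$$0\le e_{z^0}(f)\le H_2+H_1-\theta H_0+C\eta\alpha_0p_0\le H_2+H_1-\theta H_0/2,$$

where we used $\alpha_0p_0\le8H_0/\theta$. With the first inequality, this gives $H_0\le CH_2$.

Finally, $H_j\le2\alpha_jp_j/\theta$ by Lemma 2. So Lemmas 3 and 4 show that either $H_0\le C\eta E$, or step $0$ is full and $H_2\le C\eta E$. In both cases the second inequality follows. ∎

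### 4.6 Proof of Theorem 1

It suffices to show that the number of windows is at most $CQt/\delta$. Each step belongs to at most three windows, so Lemma 2 gives $\sum E_k\le6t/\theta$. That is,

$$\sum_k\eta_k^2\le Ct/\delta. \tag{16}$$

Thus $O(t/\delta)$ windows are not slow, and the slow ones form $O(t/\delta)$ blocks of consecutive windows. Throughout the phase, $a\le\|g^k\|\le2\Gamma a$.

(a) By Lemma 3, each slow window satisfies $\|g^{k+2}\|/\|g^k\|\ge c/\eta_k\ge2$. So a block contains $O(\log\Gamma/\log\log\Gamma)$ windows with $c/\eta_k\ge(\log\Gamma)^{1/4}$. By (16), the whole phase contains $O(\sqrt{\log\Gamma}\;t/\delta)$ other slow windows. This proves (a).

(b) Suppose that $k$, $k+2$ and $k+4$ are slow. By Lemma 5,

$$\eta_k^2=\frac{E_k}\delta\le\frac{C(H_k+H_{k+2}+H_{k+4})}\delta\le C\max(\eta_k,\eta_{k+2},\eta_{k+4})^3 .$$

For small $\bar\eta$ this implies

$$\max(\eta_{k+2},\eta_{k+4})\ge\eta_k^{4/5}.$$

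By Lemma 3, every slow window has $c/\Gamma\le\eta_k\le1/2$. Hence a block has length $O(\log\log\Gamma)$.

(c) We show that no window is slow. Suppose that $k=0$ is slow, and keep the notation of § 4.3.

For $v\perp m$ we have $J(u+v)\le J(u)+\langle\phi'(u),v\rangle+\ell\|v\|^2/2$. So the component of $g-\phi'(u)$ orthogonal to $m$ has norm at most $\sqrt{2\ell e_u(g)}$. The component of $q-g^1$ orthogonal to $m$ is therefore $O(\eta a)$. Since $\langle g^1-q,d\rangle=\|d\|^2/2$, it follows that

$$\rho Y|\langle m,d\rangle|\ge\|d\|^2/4 .$$

Put $r=\alpha_0\|g^0\|$. Then $g^0-g^1=\xi m+\zeta$ with $\|\zeta\|\le\ell r$. This vector is orthogonal to $d$, and $Y\le|\xi|+\ell r$. Hence

$$Y|\langle m,d\rangle|\le2\ell r\|d\| .$$

Consequently $\rho r\ge\|d\|/(8\ell)$, and $\rho\alpha_0p_0=\rho r\|g^0\|\ge\delta/16$. The same bound holds for $\rho_2\alpha_2p_2$. As $E\le\bar\eta^2\delta$, this contradicts Lemma 4. ∎

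### 4.7 Proof of Theorem 2

Write $u=(s,v)$ and $x_+=\max(x,0)$. Up to a linear term, both examples have the form

$$J=\tfrac12(s-1)^2+\sum_i\tau_i\big(\pm(v-\gamma_i(s))\big)_+,\qquad\tau_i>0,\qquad\sum_i\tau_i|\gamma_i''|\le1, \tag{17}$$

where the $C^2$ functions $\gamma_i$ are pointwise ordered.

Such a function is convex. Indeed, after adding a function of $s$ with second derivative $\tau_i|\gamma_i''|$, the $i$-th term is a maximum of two convex functions. It is also a $2$-cleft. The graphs passing through a given point have a common tangent, because they are ordered. Along that tangent, or along any direction if no graph passes through the point, the $i$-th term contributes at most $\tau_i|\gamma_i''|$ to (6).

**(a)** Fix a $C^2$ function $B\ge0$ with $B(x)=1-x$ for $x\le1/3$ and $B(x)=0$ for $x\ge2/3$. Let $\lambda=1/(10N)$ and $M=C_0N$, where $C_0$ is a large absolute constant. Put $T_{-1}=0$ and, for $0\le j\le N$,

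$$T_j=M^{j+1},\qquad\gamma_j(s)=-\sum_{i=j}^{N-1}\frac{3\lambda}{T_{i+1}}B\Big(\frac s\lambda-i\Big),\qquad\sigma_j=\sum_{i=j}^{N-1}\frac3{T_{i+1}}.$$

Define

$$J=\tfrac12(s-1)^2-v+\sum_{j=0}^N(T_j-T_{j-1})(v-\gamma_j(s))_+ .$$

We have $\gamma_0\le\dots\le\gamma_N=0$. The functions $B''(s/\lambda-i)$ have disjoint supports, so the last sum in (17) is at most $3\|B''\|_\infty/(\lambda M)\le1$. Also $J\ge\frac12(s-1)^2+|v|$ and $J(1,0)=0$. Thus $J^*=0$, and we may take $R=2$ and $G=2T_N$.

Near $P_j=(j\lambda,\gamma_j(j\lambda))$ the functions $\gamma_0,\dots,\gamma_j$ coincide and are affine with slope $\sigma_j$, while the others are larger. So there

$$J=\tfrac12(s-1)^2-v+T_j(v-\gamma_j(s))_+ .$$

Let $j<N$, and let $u^{2j}$ tend to $P_j$ from above the graph. The gradient ray crosses the graph, after which $J$ increases at a rate bounded away from zero. So the length of the step tends to zero. Choose a step that ends off the graph. By Lemma 2 it ends below the graph, and $g^{2j}-g^{2j+1}\to T_j(-\sigma_j,1)$.

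The next ray therefore tends to the ray from $P_j$ with direction $(1,\sigma_j)$. This ray passes through $P_{j+1}$, where it crosses $\gamma_{j+1}$ transversally from below. The derivative of $J$ along it, with respect to $s$, lies in $(-1.1,-0.8)$ both at the start and just before the crossing. At the crossing it jumps by $T_{j+1}(\sigma_j-\sigma_{j+1})=3$.

By convexity, on all nearby rays starting below the graph the crossing is the minimizer, and a point just beyond it gives a full overstep. By induction, the points $u^{2j}$ can be kept as near to $P_j$ as we please for all $j\le N$. Since $0.4<J(P_j)<0.6$, these steps all lie in the phase.

**(b)** Fix a $C^2$ function $B$ with $|B|\le1/2$, $B(x)=x$ for $|x|\le1/8$, and $B(x)=0$ for $|x|\ge1/2$. Let $\lambda$ be a small absolute constant. Put $\lambda_j=\lambda^{4^{N-j}}$ for $0\le j\le N$, so that $\lambda_{j-1}=\lambda_j^4$. Set

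$$T_0=0,\qquad T_1=1/\lambda_0,\qquad T_{j+1}=T_j/\lambda_j^2\quad(1\le j\le N).$$

For $1\le j\le N+1$ put

$$r_j=\frac{\lambda_{j-1}}{T_j},\qquad c_j(s)=\sum_{i=j}^Nr_{i+1}B\Big(\frac{2s}{\lambda_i}\Big),\qquad\sigma_j=\sum_{i=j}^N\frac2{T_{i+1}}.$$

Define

$$J=\tfrac12(s-1)^2+\sum_{j=1}^{N+1}(T_j-T_{j-1})\big(|v-c_j(s)|-r_j\big)_+ .$$

Since $r_j=\lambda_jr_{j+1}$ and $|c_j-c_{j+1}|\le r_{j+1}/2$, the strips $|v-c_j|\le r_j$ are nested. The last sum in (17) is at most $8\|B''\|_\infty\sum\lambda_i\le1$. Again $J^*=0$, and we may take $R=2$ and $G=2T_{N+1}\le2\lambda_0^{-2}$. Hence $\log\log\Gamma\le CN$.

We construct a deep run such that $u^{2j-2}=(s,v)$ satisfies

$$s=\tfrac34\lambda_{j-1},\qquad r_j<v-\sigma_js<2r_j\qquad(1\le j\le N+1). \tag{18}$$

Choose $u^0$ in this way, and suppose that (18) holds for some $j\le N$.

In the region $\lambda_{j-1}/2\le s\le\lambda_{j-1}$, $|v-\sigma_js|\le3r_j$, we have $c_1=\dots=c_j=\sigma_js$, and the terms of index greater than $j$ vanish. There $J=\frac12(s-1)^2+h(v-\sigma_js)$, where $h$ is even and has slope $T_j$ beyond $r_j$.

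Thus $g^{2j-2}=(O(1),T_j)$. Along the gradient ray, $J$ returns to its initial value before the ray leaves the region, and meanwhile $s$ changes by $O(r_j/T_j)$. Take a deep overstep for which the step ends at a point of differentiability. By (9),

$$g^{2j-2}-g^{2j-1}=\xi\,(-\sigma_j,1)+(O(r_j/T_j),0),\qquad|\xi|\ge T_j/3 .$$

So the next ray has direction $(1,\sigma_j+O(r_j/T_j^2))$, and the initial derivative of $J$ along it is $-1+O(\lambda)$. On this ray, for $s\le2\lambda_j$,

$$v-c_{j+1}(s)=v-\sigma_{j+1}s=r_{j+1}\big(2s/\lambda_j+O(\lambda_j)\big).$$

The terms of index at most $j$ sum to $O(T_jr_{j+1})=O(\lambda_j^3)$, and those of index greater than $j+1$ vanish. Hence

$$J=\tfrac12-s+(2s-\lambda_j)_++O(\lambda_j^2).$$

The available decrease is $\lambda_j/2+O(\lambda_j^2)$. The point $s=\frac34\lambda_j$ lies beyond the minimizer and gains $\lambda_j/4+O(\lambda_j^2)$. It therefore gives a full deep overstep, and it satisfies (18) for $j+1$. All values of $J$ along the run are $\frac12+O(\lambda)$, so the run lies in the phase. ∎

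## 5. EXAMPLES

The following examples show that Theorem 1 fails if the halving is omitted, if the angle test of [1] is restored, or if a second steep direction is allowed. The last two use the jamming mechanism analysed by Asl and Overton [11].

**Example 1. No halving.** The function $J=\frac12\max(u_1^2,u_2^2)$ is a $1$-cleft. Start with $|u_2|>|u_1|>0$. Suppose that every step ends at a point of differentiability with positive directional derivative, as required in [1]. Then $|u_2|>|u_1|$ at every iterate. All gradients and all directions are parallel to the second axis, so $u_1$ never changes.

**Example 2. The angle test.** In [1] the method restarts whenever $\cos\angle(g^k,S^{k-1})>\varepsilon_2$, where $\varepsilon_2<1$. Take the straight cleft $J=\frac12u_1^2+M|u_2|$ and $u^0=(1,1)$. For large $M$, gradient steps with $\alpha_k=3|u_2^k|/(2M)$ are full deep oversteps, and they replace $u_2$ by $-u_2/2$. The cosine is at least $(M^2-1)/(M^2+1)>\varepsilon_2$, so the perpendicular direction is never used. Since $\sum\alpha_k=3/M$, we have $u_1^k\ge1-3/M$ for all $k$.

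**Example 3. Two steep directions.** Let $m_1,m_2,m_3\in E^2$ be unit vectors with sum zero. Put

$$J(s,v)=\phi(s)+h(v),\qquad h(v)=\max_j\langle m_j,v\rangle,$$

where $\phi'(s)$ is the projection of $s$ onto $[-\xi,\xi]$ and $\xi=\sqrt\theta/8$. Start with $s=1$ and with $v$ off the three lines $\mathbb Rm_j$. The steps can be chosen to stay off these lines.

While $s>\xi$, each direction is $-(\xi,m_j)$ or $(-2\xi,m_j)$ for some $j$. Along these directions $|\psi_k'|\ge1/4$ wherever the derivative exists. Hence $\alpha_k\le8H_k$ and $\Delta_k\ge\theta\alpha_k/16$. The term $\phi$ decreases by at most $2\xi^2\alpha_k$, so $h$ decreases by at least $\theta\alpha_k/32$. Therefore $\sum\alpha_k\le32h(v^0)/\theta$. If $v^0$ is small, then $s$ stays above $1/2$, and the run is not minimizing.
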